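# A short proof of the convergence theorem for undiscounted Markov decision problems with converging parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper concerns undiscounted value-iteration in finite Markov Decision Problems, where the rewards and transition probabilities are replaced by geometrically convergent approximations and the action sets are eventually exact. A short proof is given of all seven parts of the theorem of Federgruen and Schweitzer on this scheme, without restrictions on the chain or periodicity structure.

No result on stationary value-iteration is assumed. The proof rests on a solution of the optimality *inequalities* for which as many of them as possible are strict. This one vector identifies the period, forces convergence modulo that period, and yields a divergent orbit when the period exceeds one. The geometric rate then follows from Dini's theorem.

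KEY WORDS & PHRASES: *Markov Decision Problems; non-stationary value-iteration; optimality inequalities; periodicity; geometric convergence.*

## 1. INTRODUCTION AND SUMMARY

We study an undiscounted Markov Decision Problem (MDP) with states $\Omega=\{1,\dots,N\}$ and finite non-empty action sets $K(i)$. Action $k$ in state $i$ earns $q_i^k$ and leads to state $j$ with probability $P_{ij}^k$. Write $P_i^kx=\sum_jP_{ij}^kx_j$ for $x\in E^N$.

At iteration $n$ one has only approximations: finite non-empty sets $K(i,n)$, rewards $q_i^k(n)$ and probability vectors $P_i^k(n)$. Throughout we assume:

**(H)** $K(i,n)=K(i)$ for all large $n$, and $q_i^k(n)\to q_i^k$, $P_{ij}^k(n)\to P_{ij}^k$ geometrically, for $i,j\in\Omega$ and $k\in K(i)$.

Here *geometrically* means that the error is $O(\rho^n)$ for some $0<\rho<1$. The exact and approximate value-iteration operators are

$$Qx_i=\max_{k\in K(i)}[q_i^k+P_i^kx],\qquad Q(n)x_i=\max_{k\in K(i,n)}[q_i^k(n)+P_i^k(n)x],\tag{1.1}$$

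and the scheme to be analysed is

$$x(n+1)=Q(n)x(n),\qquad x(0)\in E^N\text{ arbitrary}.\tag{1.2}$$

Let $g^*$ be the maximal gain rate vector. The main result of FEDERGRUEN and SCHWEITZER [4, th. 2] states that, under (H), $x(n)-ng^*$ converges geometrically along each residue class modulo an integer $J^*$. It also gives conditions for convergence of the whole sequence and identifies the nearly maximizing policies. The full statement appears in section 4.

The proof in [4] depends on two earlier papers by SCHWEITZER and FEDERGRUEN about the stationary scheme. The first [11] supplies convergence modulo $J^*$, and the necessity of $J^*=1$ for convergence from every starting point. It involves an analysis of $J$-step policies. The second [12] supplies a uniform geometric rate.

Other proofs of these stationary results are known. AKIAN and GAUBERT [1] obtain convergence modulo the period, even for infinite action sets. They combine a theorem of Nussbaum and Sine on nonexpansive maps with a study of the critical graphs of the powers of the operator. ZIJM [14] simplified the proof of the rate, and LINS [8, th. 4.2] gave a short compactness proof for convergent orbits of piecewise affine nonexpansive maps. To reach the theorem of [4] along this route, one must still add the necessity of $J^*=1$ and transfer the results to (1.2).

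The proof below treats (1.2) directly. It needs neither the Nussbaum–Sine theorem, nor the chain structure of a $J$-step problem, nor a stationary convergence theorem. Its inputs are the solvability of the optimality equations, elementary facts on finite Markov chains, and Dini's theorem.

Several ideas are borrowed.

- The vector $w$ of section 3 is an analogue of the strict subsolutions of FATHI and SICONOLFI [3] (cf. ZAVIDOVIQUE [13] for discrete time). In linear programming terms it expresses strict complementarity (GOLDMAN and TUCKER [5]). The conclusions drawn from it in lemmas 1 and 2 are essentially known from [11].
- Lemma 4 follows a pattern used by NAMAH and ROQUEJOFFRE [9] for Hamilton–Jacobi equations. Its first step is in the tradition of LANERY [7] and [11], and its second uses a convexity device of ISHII [6].
- Lemma 5 adapts the argument of Lins to inexact orbits.
- Lemma 3 and the final estimates for parts (e) and (g) are condensed versions of computations in [4].

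The contribution of this paper is to show that these devices, built around $w$, replace the stationary theory altogether.

Section 2 fixes the notation. Section 3 constructs $w$ and derives the periodicity structure from it. Section 4 states and proves the theorem.

## 2. NOTATION AND PRELIMINARIES

We write $\|x\|=\max_i|x_i|$. The indicator vector of a set $D$ is $1_D$, and $\underline 1$ is a vector of ones.

A *randomized policy* $f$ chooses $k\in K(i)$ in state $i$ with probability $f_{ik}$. It *uses* $k$ in $i$ if $f_{ik}>0$, and it is *pure* if it uses a single action $f(i)$ in each state. Let $q(f)$ and $P(f)$ be its reward vector and transition matrix, and $\Pi(f)$ the Cesàro limit of the powers of $P(f)$. Its set of recurrent states is $R(f)=\{i\mid\Pi(f)_{ii}>0\}$, and its gain is $g(f)=\Pi(f)q(f)$. The vector $g^*$ is the componentwise maximum of $g(f)$ over pure policies, and $f$ is *maximal gain* if $g(f)=g^*$.

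A stochastic matrix $P$ is *aperiodic* if all its recurrent classes have period one, in which case its powers converge. The matrix $P^J$ is aperiodic exactly when the period of every recurrent class of $P$ divides $J$. Define

$$R^*=\bigcup\{R(f)\mid f\text{ randomized and maximal gain}\},$$

$$J^*=\min\{J\ge1\mid P(f)^J\text{ is aperiodic for some randomized maximal gain }f\text{ with }R(f)=R^*\}.\tag{2.1}$$

Lemma 1 will show that such policies exist.

For $k\in K(i)$ and $y\in E^N$, put

$$a_i^k=P_i^kg^*-g_i^*,\qquad b(y)_i^k=q_i^k-g_i^*+P_i^ky-y_i .$$

We use the classical theorem on the multichain optimality equations (cf. DENARDO and FOX [2], PUTERMAN [10, section 9.1]). It states that all $a_i^k\le0$, that the sets $L(i)=\{k\in K(i)\mid a_i^k=0\}$ are non-empty, and that the operator

$$Fy_i=\max_{k\in L(i)}[q_i^k-g_i^*+P_i^ky]=y_i+\max_{k\in L(i)}b(y)_i^k\tag{2.2}$$

has a fixed point. Let $V$ be its set of fixed points, and fix $v^0\in V$. For $v\in V$, let $L(i,v)=\{k\in L(i)\mid b(v)_i^k=0\}$, a non-empty set.

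The operators $Q$, $Q(n)$ and $F$ are *nonexpansive*: they do not increase distances in the norm $\|\cdot\|$. By (H) there are $M$, $n_0$ and $0<\lambda<1$ such that, for $n\ge n_0$, $k\in K(i)$ and all $x$,

$$|q_i^k(n)+P_i^k(n)x-q_i^k-P_i^kx|\le M\lambda^n(1+\|x\|),\qquad \|Q(n)x-Qx\|\le M\lambda^n(1+\|x\|).\tag{2.3}$$

Fix $\mu\in(\lambda,1)$, so that $n\lambda^n=O(\mu^n)$. Constants in $O$-terms may depend on the starting vector.

Finally, for any scalar $t$,

$$q_i^k+P_i^k(y+tg^*)=y_i+(t+1)g_i^*+b(y)_i^k+ta_i^k .\tag{2.4}$$

As $a_i^k<0$ outside $L(i)$, every bounded set $Y\subset E^N$ admits a number $t_0$ such that

$$Q(y+tg^*)=Fy+(t+1)g^*,\qquad y\in Y,\ t\ge t_0 .\tag{2.5}$$

## 3. THE STATIONARY MODEL

Consider the solutions of the optimality inequalities, and the actions for which equality always holds:

$$W=\{u\in E^N\mid b(u)_i^k\le0\text{ for all }i\in\Omega,\ k\in L(i)\},$$

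$$A(i)=\{k\in L(i)\mid b(u)_i^k=0\text{ for all }u\in W\}.$$

The set $A(i)$ may be empty. Since $v^0\in W$, we have $A(i)\subseteq L(i,v^0)$.

For each pair $(i,k)$ with $k\in L(i)\setminus A(i)$, choose $u\in W$ with $b(u)_i^k<0$. Let $w$ be the average of these vectors and $v^0$. Since $b(\cdot)$ is affine, there is a $\delta>0$ such that

$$b(w)_i^k=0\quad(k\in A(i)),\qquad b(w)_i^k\le-\delta\quad(k\in L(i)\setminus A(i)).\tag{3.1}$$

With $w$ as the origin, $F$ takes the form

$$F(w+e)_i-w_i=\max_{k\in L(i)}[b(w)_i^k+P_i^ke].\tag{3.2}$$

Let $f^*$ be a policy which randomizes uniformly over $A(i)$ when $A(i)\neq\emptyset$, and otherwise takes an action in $L(i,v^0)$.

**LEMMA 1.**

(a) *The policy $f^*$ is maximal gain, and $R(f^*)=R^*=\{i\mid A(i)\ne\emptyset\}$.*

(b) *$J^*$ is the least common multiple of the periods of the recurrent classes of $P(f^*)$.*

(c) *If $P(f)$ is aperiodic for every pure maximal gain policy $f$, then $J^*=1$.*

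PROOF. (a) A maximal gain policy satisfies $P(f)g^*=g^*$, so it uses only actions in the sets $L(i)$. Any policy that uses only such actions has $\Pi(f)g^*=g^*$. Together with $\Pi(f)P(f)=\Pi(f)$, this gives

$$g(f)_i-g_i^*=\sum_j\Pi(f)_{ij}\sum_kf_{jk}\,b(u)_j^k,\qquad u\in E^N .$$

Taking $u=v^0$ and $u=w$ respectively, we find:

(i) a policy that uses only actions in the sets $L(i,v^0)$ is maximal gain;

(ii) in each state $i\in R(f)$, a maximal gain policy $f$ uses only actions in $A(i)$.

Thus $f^*$ is maximal gain, and $R(f^*)\subseteq R^*\subseteq R$, where $R=\{i\mid A(i)\neq\emptyset\}$.

Draw an arc $i\to j$ whenever $P_{ij}^k>0$ for some $k\in A(i)$. These arcs are exactly the transitions of $P(f^*)$ that start in $R$. We claim that every arc lies on a cycle.

Fix such $i,j,k$, and let $D$ consist of $j$ and all states reachable from $j$ along arcs. For $u=w-\delta1_D$,

$$b(u)_h^\ell=b(w)_h^\ell+\delta\,[\,1_D(h)-P_h^\ell1_D\,],\qquad h\in\Omega,\ \ell\in L(h).$$

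The bracket is always at most $1$. For $\ell\in A(h)$ it is at most $0$, because no arc leaves $D$. Hence $u\in W$ by (3.1). The definition of $A(i)$ now gives $b(u)_i^k=0$, that is,

$$1_D(i)=P_i^k1_D\ge P_{ij}^k>0 .$$

So $i\in D$, which proves the claim. Consequently $R$ is closed under $P(f^*)$ and all its states are recurrent, so that $R\subseteq R(f^*)$.

(b), (c) Let $f$ be any policy which uses only actions in $A(i)$ in each state $i\in R^*$. Each recurrent class $C$ of $P(f^*)$ is closed under $P(f)$, and so contains a recurrent class $C'$ of $P(f)$. The cycles of $P(f)$ in $C'$ are cycles of $P(f^*)$, so the period of $C$ divides that of $C'$. Therefore

$$P(f)^J\text{ aperiodic}\ \Longrightarrow\ P(f^*)^J\text{ aperiodic}.$$

By (ii), this applies to every policy in (2.1). Thus $f^*$ attains the minimum there, which proves (b). It also applies to a pure policy that selects in each state an action used by $f^*$. Such a policy is maximal gain by (i), which proves (c). □

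**LEMMA 2.** *If $J^*\ge2$, there is an $x\in E^N$ such that some component of $Q^mx-mg^*$ takes each of two values, at distance $\delta$, for infinitely many $m$.*

PROOF. By lemma 1, $P(f^*)$ has a recurrent class $C$ of period $d\ge2$. Number its cyclic subclasses $C_m$, with $m$ taken modulo $d$, so that transitions lead from $C_{m+1}$ into $C_m$. Put $y=w+\delta1_{C_0}$ and $e(m)=F^my-w$. By (3.2), $e(m)\le\delta\underline1$ for all $m$.

We show by induction that $e(m)=\delta1_{C_m}$ on $C$. Suppose this holds for $m$, and apply (3.2) to $e(m)$ in a state $i\in C$. The actions in $A(i)\ne\emptyset$ give the value $\delta1_{C_{m+1}}(i)$, whereas all others give at most $-\delta+\delta=0$. This completes the induction.

The sequence $F^my$ is bounded, since $\|F^my-v^0\|\le\|y-v^0\|$. By (2.5), for $t$ large enough the vector $x=y+tg^*$ satisfies $Q^mx-mg^*=F^my+tg^*$ for all $m$. Any component in $C$ has the required property. □

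## 4. THE NON-STATIONARY MODEL

For $\varepsilon\ge0$, let $S(n,\varepsilon)$ be the set of pure policies $f\in\prod_iK(i)$ such that

$$q_i^{f(i)}(n)+P_i^{f(i)}(n)x(n)\ge x(n+1)_i-\varepsilon,\qquad i\in\Omega .$$

Write $Q(n,m)=Q(n+m-1)\cdots Q(n)$.

**THEOREM** (cf. [4, th. 2]). *Assume* (H).

(a) *The sequence $x(n)-ng^*$ is bounded, and $S(n,0)\subseteq\prod_iL(i)$ for all large $n$.*

(b) *If $x(n)-ng^*$ converges to $v$, then $v\in V$ and the convergence is geometric.*

(c) *If $Q^ny-ng^*$ converges for every $y$, then $x(n)-ng^*$ converges for every $x(0)$.*

(d) *The sequence $x(n)-ng^*$ converges for every $x(0)$ under either of these conditions: (1) $P(f)$ is aperiodic for every pure maximal gain policy $f$; (2) $J^*=1$.*

(e) *The iterated limit $\lim_n\lim_m[Q(n,m)x-mg^*]$ exists for every $x$ if and only if $J^*=1$. In that case it equals $\lim_m[Q^mx-mg^*]\in V$, and both the inner and the outer limit are approached geometrically.*

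(f) *For every $x(0)$ and $r=1,\dots,J^*$, the sequence $x(nJ^*+r)-(nJ^*+r)g^*$ converges geometrically.*

(g) *Suppose that $x(n)-ng^*\to v$, that $\varepsilon_n\downarrow0$, and that $\varepsilon_n\rho^{-n}\to\infty$ for every $0<\rho<1$. Then $S(n,\varepsilon_n)=\prod_iL(i,v)$ for all large $n$.*

The indices of part (e) are misprinted in the statement in [4]. We take $m$ factors and subtract $mg^*$, as the proof there does (cf. its (4.21)).

Put $y(n)=x(n)-ng^*$ and $J=J^*$. The next three lemmas give boundedness, convergence and the rate, in that order.

**LEMMA 3.** *The sequence $y(n)$ is bounded, and $y(n+1)=Fy(n)+O(\mu^n)$.*

PROOF. By (2.3) and (2.5), uniformly for $y$ in a bounded set,

$$Q(n)(y+ng^*)=Fy+(n+1)g^*+O(\mu^n).\tag{4.1}$$

Take $y=v^0$. Since $Q(n)$ is nonexpansive, $\|y(n+1)-v^0\|\le\|y(n)-v^0\|+O(\mu^n)$, so $y(n)$ is bounded. We may therefore take $y=y(n)$ in (4.1). □

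**LEMMA 4.** *The sequence $y(n)$ converges along each residue class modulo $J$.*

PROOF. Let $e(n)=y(n)-w$. By lemma 3 and (3.2), this sequence is bounded and

$$e(n+1)_i=\max_{k\in L(i)}[b(w)_i^k+P_i^ke(n)]+O(\mu^n).\tag{4.2}$$

For $r$ modulo $J$, let $\overline e^{\,r}$ and $\underline e^{\,r}$ be the componentwise upper and lower limits of $e(n)$ along $n\equiv r$. We must show that they coincide.

*Step 1: the states in $R^*$.* In this step all vectors are restricted to $R^*$. Let $P$ be the restriction of $P(f^*)$ to $R^*$. By lemma 1, $P$ is stochastic and has no transient states, so it has a strictly positive stationary distribution $\pi$. By the same lemma, $\Lambda=\lim_mP^{mJ}$ exists.

Averaging over $k\in A(i)$ in (4.2) gives $e(n+1)\ge Pe(n)-O(\mu^n)$. Hence, for a constant $c$ and all $n,m$,

$$e(n+mJ)\ge P^{mJ}e(n)-c\mu^n\underline1 .$$

Let $z$ be any limit point of $e(n)$ along $n\equiv r$. First let $m\to\infty$, and then let $n\to\infty$ through indices $n\equiv r$ with $e(n)\to z$. This yields the second inequality in

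$$z\ge\underline e^{\,r}\ge\Lambda z ,$$

the first being true by definition. As $\pi z=\pi\Lambda z$ and $\pi>0$, both are equalities. So every limit point equals $\underline e^{\,r}$, and $\overline e^{\,r}=\underline e^{\,r}$ on $R^*$.

*Step 2: all states.* Fix $0<\theta<1$. Let $\sigma$ be the maximum of $\overline e^{\,r}_i-\theta\underline e^{\,r}_i$ over all states and residues, and let $(i,r)$ attain it. Take upper and lower limits in (4.2). Since $L(i)$ is finite, some $k\in L(i)$ satisfies the first inequality below, and every $k\in L(i)$ satisfies the second:

$$\overline e^{\,r}_i\le b(w)_i^k+P_i^k\overline e^{\,r-1},\qquad \underline e^{\,r}_i\ge b(w)_i^k+P_i^k\underline e^{\,r-1}.$$

Subtracting $\theta$ times the second from the first gives

$$\sigma\le(1-\theta)\,b(w)_i^k+\sigma .$$

By (3.1) this forces $k\in A(i)$, so $i\in R^*$. Step 1 then shows that

$$\sigma=(1-\theta)\,\overline e^{\,r}_i\le(1-\theta)\sup_n\|e(n)\| .$$

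Letting $\theta\uparrow1$, we conclude that $\overline e^{\,s}\le\underline e^{\,s}$ for every residue $s$. □

**LEMMA 5.** *Let $G:E^N\to E^N$ be nonexpansive, with each component a maximum of finitely many affine functions. If $z(n)$ converges and $z(n+1)=Gz(n)+O(\mu^n)$, then $z(n)$ converges geometrically.*

PROOF. Move the origin to the limit, so that $z(n)\to0$ and $G0=0$. Delete the affine functions that are negative at $0$. The resulting operator $U$ agrees with $G$ near $0$ and satisfies $U(tx)=tUx$ for $t\ge0$. By scaling, it is nonexpansive on all of $E^N$. Since $z(n+1)=Uz(n)+O(\mu^n)$, summing the errors gives a constant $c$ with

$$\|z(n+m)-U^mz(n)\|\le c\mu^n,\qquad n,m\ge0 .\tag{4.3}$$

The functions $x\mapsto\|U^mx\|$ are 1-Lipschitz and non-increasing in $m$, so they have a continuous limit $\phi$. By Dini's theorem, monotone convergence of continuous functions to a continuous limit is uniform on a compact set. Applying this on the unit sphere and scaling, we obtain an integer $p\ge1$ with

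$$\|U^px\|\le\phi(x)+\tfrac12\|x\|,\qquad x\in E^N .$$

Letting $m\to\infty$ in (4.3) shows that $\phi(z(n))\le c\mu^n$. Taking $m=p$ therefore gives

$$\|z(n+p)\|\le\tfrac12\|z(n)\|+2c\mu^n .$$

Choose $\rho\in[\mu,1)$ with $\rho^p>\frac12$. Choose $B$ such that $B(\rho^p-\frac12)\ge2c$ and $\|z(n)\|\le B\rho^n$ for $n<p$. By induction, $\|z(n)\|\le B\rho^n$ for all $n$. □

**PROOF OF THE THEOREM.** We begin with part (f).

(f) By lemma 3 and nonexpansiveness, $z(n)=y(nJ+r)$ satisfies $z(n+1)=F^Jz(n)+O(\mu^n)$. It converges by lemma 4. Each component of $F^J$ is a maximum of finitely many affine functions, since this class of functions is closed under non-negative linear combinations and finite maxima. Hence lemma 5 applies with $G=F^J$.

(b) Lemma 3 gives $v=Fv$. By (f), each of the $J$ subsequences tends to $v$ geometrically, and therefore so does the whole sequence.

(d) Condition (1) implies (2) by lemma 1(c), and (2) gives convergence by (f).

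(c) By lemma 2 the hypothesis implies $J^*=1$, so (d) applies.

(e) For $n\ge n_0$, nonexpansiveness and (2.3) give, by induction on $m$,

$$\|Q(n,m)x-Q^mx\|\le\sum_{\ell=0}^{m-1}M\lambda^{n+\ell}(1+\|Q^\ell x\|)\le c_x\lambda^n .\tag{4.4}$$

Here $c_x$ is independent of $n$ and $m$, because $\|Q^\ell x\|\le\|x\|+\ell\max_{i,k}|q_i^k|$.

Suppose $J^*=1$. Assumption (H) holds for the data shifted by $n$ steps, and also for the exact data. So by (d) and (b), both $Q(n,m)x-mg^*$ and $Q^mx-mg^*$ converge geometrically in $m$ to points of $V$. By (4.4), these points are at most $c_x\lambda^n$ apart.

Suppose $J^*\ge2$, and take $x$ from lemma 2. By (4.4), the inner limit fails to exist for every $n\ge n_0$ with $2c_x\lambda^n<\delta$.

(a) Boundedness was shown in lemma 3. For $k\in K(i)$, put

$$\Delta_i^k(n)=x(n+1)_i-q_i^k(n)-P_i^k(n)x(n).$$

Then $f\in S(n,\varepsilon)$ exactly when $\Delta_i^{f(i)}(n)\le\varepsilon$ for all $i$. By (2.3) and (2.4),

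$$\Delta_i^k(n)=y(n+1)_i-y(n)_i-b(y(n))_i^k-na_i^k+O(\mu^n).\tag{4.5}$$

For $k\notin L(i)$ this tends to $+\infty$, which proves the second assertion.

(g) By (b) and (4.5), there is a $\rho\in(0,1)$ such that

$$\Delta_i^k(n)=-b(v)_i^k-na_i^k+O(\rho^n).$$

If $k\in L(i,v)$, this is $O(\rho^n)$, and so is eventually at most $\varepsilon_n$. Otherwise it tends to a positive number or to $+\infty$, and so eventually exceeds $\varepsilon_n$. As there are finitely many pairs $(i,k)$, the assertion follows. □

The exact data satisfy (H). The argument thus proves, rather than uses, the geometric convergence of stationary value-iteration modulo $J^*$. It likewise proves that $Q^nx-ng^*$ converges for every $x$ if and only if $J^*=1$.
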